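# Competing with Greedy in Hindsight: Minimax Regret for Adversarial Submodular Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $T$ rounds a learner picks a set $S_t\subseteq[n]$ of at most $k$ items and observes only its reward $f_t(S_t)$. The functions $f_t$ are monotone, submodular and fixed in advance. If they are all equal, the regret against the robust greedy benchmark of Tajdini, Jain and Jamieson is $\tilde O(kn^{1/3}T^{2/3})$. We ask whether this benchmark, evaluated on $\sum_t f_t$, can still be matched when the function changes.

It cannot. A single change forces linear regret up to horizon $(n/k)^{\Omega(k)}$. The largest fraction of the benchmark attainable in polynomially many rounds is $1-1/e$, even when greedy is nearly optimal in hindsight.

We then determine how close to additive the sum must be for learning to succeed. If $\sum_t f_t$ has curvature at most $\kappa$ on sets of up to $3k$ items, the minimax regret is
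$$\Theta\Big(T\min\Big\{1,\ \frac{\kappa\ln\binom nk}{k+\ln T}\Big\}\Big)$$
for $n^{16}\le T\le(n/200k)^{k/4}$ and $\kappa\ge T^{-1/8}$. A polynomial-time algorithm attains this rate without knowing $\kappa$.

## 1 INTRODUCTION

A news site fills $k$ slots from a catalogue of $n$ topics. Topics overlap in the readers they attract, so the value of a page has diminishing returns, and the readers' interests change over the year. At the end of the year an analyst with complete data builds one fixed page by the greedy algorithm. It seems reasonable to expect the live system to have done about as well as that page.

For a reward function that does not change, this expectation is justified. Tajdini, Jain and Jamieson (2024) formalize it as *robust greedy regret*, for which the rate $\tilde O(kn^{1/3}T^{2/3})$ is achievable. They argue that this measure is more informative than the usual comparison with $1-1/e$ times the optimum, because greedy often far exceeds its worst-case guarantee.

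For changing rewards, the standard method is the online greedy algorithm of Streeter and Golovin (2008), which runs one no-regret learner per slot. Table 1 of Tajdini et al. credits it with robust greedy regret $kn^{1/3}T^{2/3}$, although they define this regret only for a fixed function. The analysis of online greedy compares slot $i$ with the best fixed item *given the learner's own changing choices in the earlier slots*. The analyst instead conditions on one fixed prefix. This difference raises a question:

> *Can an online learner match greedy run in hindsight on the cumulative reward? If it cannot, how close to additive must the cumulative reward be before it can?*

We answer both parts.

- **Greedy in hindsight cannot be matched.** No learner can guarantee more than a $1-1/e$ fraction of the robust greedy value in polynomially many rounds. This holds with noiseless feedback, a bounded number of changes, and a cumulative reward that is nearly additive on feasible sets. One change already forces linear regret.
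- **Curvature is amplified by an exact factor.** Offline, curvature $\kappa$ costs greedy at most a $\kappa$ fraction of the optimum. Online, we prove that it costs order $\kappa\ln\binom nk/(k+\ln T)$ per round. This is about $\kappa\ln(n/k)$ until $T\approx e^k$, and it then decays like $1/\ln T$.
- **One algorithm attains this rate.** It places no curvature assumption on the individual rounds, and its guarantee holds even against the best fixed set.

The rest of this section gives definitions and related work. Sections 2 and 3 state the bounds and sketch the arguments. Complete proofs are in the appendices.

### 1.1 Problem Statement

An oblivious adversary fixes monotone submodular functions $f_1,\dots,f_T:2^{[n]}\to\mathbb R_{\ge0}$ with $f_t(\emptyset)=0$ and $f_t(S)\le1$ for $|S|\le k$. In round $t$ the learner plays a set $S_t$ with $|S_t|\le k$ and observes $f_t(S_t)$. Write
$$F=\sum_{t=1}^Tf_t,\qquad F(a\mid S)=F(S\cup\{a\})-F(S),\qquad \mathrm{OPT}=\max_{|S|\le k}F(S),\qquad H=\ln\binom nk .$$

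A *chain* is a sequence $\emptyset=S^{(0)}\subset\dots\subset S^{(k)}$ with $|S^{(i)}|=i$. Its error at step $i$ is
$$\epsilon_i=\max_{a\notin S^{(i-1)}}F(S^{(i-1)}\cup\{a\})-F(S^{(i)}).$$
The robust greedy value of Tajdini et al. is $\mathrm{Gr}(F)=\min\{F(S^{(k)})+\sum_i\epsilon_i\}$, where the minimum is over chains. We study
$$R_{\mathrm{gr}}=\mathrm{Gr}(F)-\sum_{t=1}^Tf_t(S_t),$$
which is their regret when all the $f_t$ coincide.

The *curvature of order $s$*, written $\kappa_s(F)$, is the least $\kappa\in[0,1]$ such that
$$F(a\mid S)\ge(1-\kappa)F(\{a\})\qquad\text{whenever } |S|<s \text{ and } a\notin S .$$
It is nondecreasing in $s$. The case $s=n$ is the total curvature of Conforti and Cornuéjols (1984). We use $s=O(k)$, since greedy never sees large sets.

**Lemma 1.1.** We have
$$\mathrm{Gr}(F)=\min_{\text{chains}}\ \sum_{i=0}^{k-1}\max_{a\notin S^{(i)}}F(a\mid S^{(i)}).$$
If $S_{\mathrm{gr}}$ is any output of exact greedy on $F$, then
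$$(1-\kappa_k(F))\,\mathrm{OPT}\le\mathrm{Gr}(F)\le F(S_{\mathrm{gr}})\le\mathrm{OPT}.$$

*Proof.* The identity follows by telescoping. Its term with index $i$ is at least $1-\kappa_k(F)$ times the $(i+1)$-th largest singleton value. The $k$ largest singleton values sum to at least $\mathrm{OPT}$ by submodularity. Finally, an exact greedy chain has no errors. ∎

Our lower bounds are against $\mathrm{Gr}(F)$ and our upper bound is against $\mathrm{OPT}$. Both therefore also apply to exact greedy.

| Rewards | Benchmark | Regret | Source |
|---|---|---|---|
| Fixed, noisy | $\mathrm{Gr}$ | $\tilde O(kn^{1/3}T^{2/3})$ | Tajdini et al. (2024) |
| Adversarial | $(1-1/e)\mathrm{OPT}$ | $\tilde O(k\sqrt{nT})$ | Nikolaou and Terzi (2026) |
| One change | $\mathrm{Gr}$ | $\Theta(T)$ | Theorem 2.1 |
| Adversarial | $\alpha\,\mathrm{Gr}$, $1-1/e<\alpha\le1$ | $\Theta(T)$ | Theorem 2.1 |
| Adversarial, $\kappa_{3k}(F)\le\kappa$ | $\mathrm{Gr}$ or $\mathrm{OPT}$ | $\Theta\big(T\min\{1,\frac{\kappa H}{k+\ln T}\}\big)$ | Corollary 3.2 |

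*Table 1: Regret with bandit feedback. The last three rows hold in the ranges stated in the results, which extend to horizons $(n/k)^{\Omega(k)}$.*

### 1.2 Related Work

**Stochastic.** Nie et al. (2022) analyze explore-then-commit greedy. Tajdini et al. (2024) make the robust greedy benchmark explicit and prove minimax lower bounds for it. Their table carries the stochastic lower bound over to the adversarial setting. That bound is at most of order $kn^{1/3}T^{2/3}$, so it does not separate the two settings.

**Adversarial.** Streeter and Golovin (2008) and Niazadeh et al. (2023) turn greedy procedures into learners with sublinear $(1-1/e)$-regret. Nikolaou and Terzi (2026) and Quinn and Aggarwal (2026) improve the rates. The latter note that the robust greedy benchmark is not directly comparable with theirs. Harvey, Liaw and Soma (2020) improve the factor under full information when each $f_t$ has bounded total curvature. We restrict only the sum, and only on small sets.

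**Offline versus online optimization.** Hazan and Koren (2016) show that an optimization oracle does not suffice for efficient learning with general experts. Our hard sequence shares a feature with theirs: a good solution stops being useful once it is revealed. Oki and Sakaue (2024) prove NP-hardness of online $\mathrm M^\natural$-concave maximization. In their instances each round is easy and the sum is hard, whereas our sum is easy. Each of our phases uses a version of the hidden-set function of Nemhauser and Wolsey (1978). The new step is to nest these functions so that their difficulty disappears from the sum.

**Switching costs and hints.** Our upper bound treats curvature as a cost of changing sets. Lazy algorithms for such costs are due to Kalai and Vempala (2005) and Geulen, Vöcking and Winkler (2010). Their regret grows with the square root of the cost, and we need linear dependence. For this we adapt an idea of Bhaskara et al. (2023): the better of two samples from a stable distribution can pay for that distribution's movement. Their learner receives a hint about which sample is better. Ours learns it over a block of rounds.

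## 2 LOWER BOUND

**Theorem 2.1.** Let $m\ge2$ be an integer and $0<\varepsilon\le1/4$. Suppose that
$$k\ge1/\varepsilon,\qquad n\ge k(6/\varepsilon)^{2m},\qquad m\le T\le\varepsilon\,(n/k)^{\varepsilon k/(2m)} .$$
For every learner there is a sequence with at most $m-1$ changes such that $\kappa_k(F)\le12/m$ and
$$\mathrm{Gr}(F)\ge T-\tfrac12\lceil T/m\rceil,\qquad \mathbb E\sum_{t=1}^Tf_t(S_t)\le\Big(1-\frac1e+2\varepsilon\Big)T .$$

With $m=2$, $\varepsilon=1/200$ and $T$ even, one change gives $\mathbb E R_{\mathrm{gr}}\ge T/10$.

For any $\alpha>1-1/e$, taking $m$ large and $\varepsilon$ small rules out regret $\mathrm{poly}(n,k)\,T^{1-\Omega(1)}$ against $\alpha\,\mathrm{Gr}(F)$. Online greedy attains such regret at $\alpha=1-1/e$, because $\mathrm{Gr}(F)\le\mathrm{OPT}$. The threshold is therefore exactly $1-1/e$.

In particular, the adversarial upper bound tabulated by Tajdini et al. cannot be read as a guarantee against greedy on $F$. This does not affect their stochastic results or the theorem of Streeter and Golovin.

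**Proof Sketch.** Draw nested random pools $V_1\supset\dots\supset V_{m+1}$, each a small fraction of the one before, and split the horizon into $m$ phases. In phase $j$, a set with $xk$ items in $V_{j+1}$ and $yk$ items in $V_j\setminus V_{j+1}$ is worth about $1-(1-x)e^{-y}$. We adjust this function so that it depends only on $x+y$ when $x\le\varepsilon$. The learner can then discover $V_j$ but learns nothing about $V_{j+1}$, and it earns about $1-1/e$ per round.

Now consider an item of the last pool. Its marginal value in phase $j$ is reduced only by items in the layer $V_j\setminus V_{j+1}$. The layers are disjoint, so a fixed set of $k$ items removes only an $O(1/m)$ fraction of its cumulative value. Every step of every chain thus has an available gain close to $T/k$, and Lemma 1.1 gives $\mathrm{Gr}(F)\approx T$. Appendix A has the details. ∎

Hiding a pool for $T$ rounds requires shrinking by a factor $\exp(O(1+k^{-1}\ln T))$. The ground set therefore has room for about $H/(k+\ln T)$ phases. Mixing the construction with an additive function gives the dependence on curvature.

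**Theorem 2.2.** There is an absolute constant $c>0$ with the following property. Let $k\ge4$, $n\le T\le(n/200k)^{k/4}$ and $\kappa\in[0,1]$. For every learner there is a sequence with $\kappa_{3k}(F)\le\kappa$ and
$$\mathbb E R_{\mathrm{gr}}\ge c\,T\min\Big\{1,\frac{\kappa H}{k+\ln T}\Big\}.$$

## 3 UPPER BOUND

For $v\in\mathbb R^n$ write $v(A)=\sum_{a\in A}v(a)$.

> **Algorithm 1: Menu-Hedge**
>
> Set $\ell=\lceil T^{3/4}\rceil$, $\gamma=T^{-1/8}$, $N=\lceil T^{1/8}\rceil$, $\eta'=\sqrt{\gamma/(\ell n)}$ and $\mathcal G=\{(2^ik\ell)^{-1}:1\le i\le\log_2T\}$.
>
> Split the rounds into blocks $I_1,\dots,I_J$ of length $\ell$, the last possibly shorter. Start with $X_0=0\in\mathbb R^n$ and an empty menu. In block $b$:
>
> 1. For each $\eta\in\mathcal G$, let $P^\eta_{b-1}$ be the distribution on $k$-sets with $P^\eta_{b-1}(A)\propto e^{\eta X_{b-1}(A)}$. Add $N$ independent samples from it to the menu, where they stay.
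> 2. For each $\eta\in\mathcal G$, draw two more independent samples and call their union the *roster* $U_b^\eta$. In round $t$, the *adviser* of this roster recommends a $k$-set $S\subseteq U^\eta_b$ with probability proportional to $\exp\big(\eta'\sum_{s\in I_b,\,s<t}\hat w_s(S)\big)$.
> 3. Restart Exp3. Its arms are the sets on the menu and the current advisers.
> 4. In each round $t\in I_b$, independently with probability $\gamma$, play a uniformly random singleton $\{a\}$ and set $\hat w_t=(n/\gamma)f_t(\{a\})\mathbf 1_a$. Otherwise set $\hat w_t=0$, follow the arm chosen by Exp3, and pass it the reward.
> 5. At the end of the block set $v^b(a)=\min\{\ell,\sum_{t\in I_b}\hat w_t(a)\}$ and $X_b=X_{b-1}+v^b$.

The slowly changing distributions $P^\eta_b$ propose candidates, and faster learners choose among them within each block. Every distribution over $k$-sets here has product form. It can be sampled using the recursion for elementary symmetric polynomials, so the running time is polynomial in $n$ and $T$.

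**Theorem 3.1.** Let $k\le n/2$ and $n^{16}\le T\le\binom nk^2$. On every sequence, Menu-Hedge satisfies
$$\mathbb E R_{\mathrm{gr}}\le\mathrm{OPT}-\mathbb E\sum_{t=1}^Tf_t(S_t)\le C\,\frac{\kappa_{3k}(F)\,H}{k+\ln T}\,T+C\,T^{7/8},$$
where $C$ is an absolute constant. If $\ln T\ge k$, then $\kappa_{3k}(F)$ may be replaced by $\kappa_k(F)$.

We have not optimized the exponents $16$ and $7/8$. For $T>\binom nk^2$, Exp3 over all $k$-sets already has regret $O(T^{7/8})$. Theorems 2.2 and 3.1, together with the trivial bound $R_{\mathrm{gr}}\le T$, give the minimax rate.

**Corollary 3.2.** If $k\ge4$, $n^{16}\le T\le(n/200k)^{k/4}$ and $T^{-1/8}\le\kappa\le1$, then
$$\inf_{\mathsf{Alg}}\ \sup_{(f_t):\ \kappa_{3k}(F)\le\kappa}\mathbb E R_{\mathrm{gr}}=\Theta\Big(T\min\Big\{1,\frac{\kappa\ln\binom nk}{k+\ln T}\Big\}\Big),$$
with absolute constants.

**Proof Sketch of Theorem 3.1.** Call $\sum_{a\in S}f_t(\{a\})-f_t(S)$ the *redundancy* of $S$ in round $t$. It is nonnegative, and for a fixed $k$-set it totals $O(\kappa T)$. Each new set that the learner adopts can cost this amount again. Exponential weights on singleton values loses $H/\eta$ against the best set, so we want the largest $\eta$ at which the changes of set can be paid for.

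When $\ln T\ge k$, the menu pays for them. Going backwards in time, we find menu sets whose probability under $P^\eta_b$ grows by a factor $T^{\Omega(1)}$ while they are held. Each outperforms the exponential-weights potential by $\Omega(\ln T)/\eta$. This covers its redundancy when $1/\eta\approx\kappa T/\ln T$.

When $k>\ln T$, the rosters pay. Inserting one item into a roster costs $O(\kappa T/k)$. We couple consecutive rosters so that the expected number of insertions is $O(\eta)$ times the expected gain from choosing the best $k$ items of the roster. This gain covers the cost when $1/\eta\approx\kappa T/k$. Appendix B has the details. ∎

## 4 CONCLUSION

The robust greedy benchmark separates stochastic from adversarial submodular bandits. It is learnable in polynomially many rounds for a fixed reward, while only a $1-1/e$ fraction of it can be guaranteed for a changing one. In the range of Corollary 3.2, the minimax regret per round vanishes exactly when the curvature of the cumulative reward is $o\big((k+\ln T)/\ln\binom nk\big)$.

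Two questions remain open. When $k\gg\ln T$, our upper bound uses curvature of order $3k$, and we do not know the rate if only $\kappa_k$ is bounded. We also do not know the best lower-order term, which governs short horizons and very small curvature.

## A Lower bound proofs

### A.1 The nested instance

Fix $\theta\in[0,1]$ and integers $1\le q\le k-2$, $K\ge k$, $M\ge2$ and $1\le m\le T$ with $kM^m\le n$. Put $d=K-q$ and $\beta=1-1/d$. For nonnegative integers define
$$h(s)=\sum_{i=0}^{s-1}\beta^{(i-q)_+},\qquad G(x,y)=\begin{cases}h(x+y),&x\le q,\\ K-(K-x)_+\,\beta^y,&x\ge q.\end{cases}$$
The two cases agree at $x=q$, because $h(q+y)=K-d\beta^y$.

Let $z(x,y)=(x+y-q)_+-(x-q)_+$. This equals $(y-(q-x)_+)_+$, so it is nondecreasing in both arguments. Taking differences in each case gives
$$\begin{aligned}G(x+1,y)-G(x,y)&=\beta^{z(x,y)}\,\mathbf 1\{x<K\},\\ G(x,y+1)-G(x,y)&=\beta^{z(x,y)}\min\{1,(K-x)_+/d\}.\end{aligned}\tag{1}$$
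Both differences lie in $[0,1]$, equal $1$ at the origin, and are nonincreasing in $x$ and $y$.

Fix $V_1\subseteq[n]$ of size $kM^m$. Given $V_1,\dots,V_j$, let $V_{j+1}$ be a uniformly random subset of $V_j$ of size $|V_j|/M$. Thus $|V_{m+1}|=k$. Split the rounds into $m$ consecutive phases, each of length at most $\lceil T/m\rceil\le2T/m$. Throughout phase $j$ the reward is
$$\phi_j(S)=\frac{1-\theta}k|S|+\frac\theta k\Big(G(x_j,y_j)+\frac{|S\setminus V_j|}3\Big),$$
where $x_j=|S\cap V_{j+1}|$ and $y_j=|S\cap(V_j\setminus V_{j+1})|$. By (1), $\phi_j$ is monotone and submodular, with marginals at most $1/k$. It vanishes on $\emptyset$, so it is an admissible reward.

**Lemma A.1.** Put
$$D=\frac{(k-q)(k-q-1)}{2kd},\qquad p=T\binom k{q+1}M^{-(q+1)}.$$

(a) For every choice of pools, $\mathrm{Gr}(F)\ge T-\theta D\lceil T/m\rceil$ and $\kappa_K(F)\le12\theta/m$.

(b) For every learner, some choice of pools gives $\mathbb E\sum_tf_t(S_t)\le T-\theta(1-p)\big(1-h(k)/k\big)T$.

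*Proof.* (a) Let $|S|<K$ and $a\notin S$, and write $z_j=z(x_j,y_j)$. Since $x_j+y_j=|S\cap V_j|$ and $x_j=|S\cap V_{j+1}|$, the sum of the $z_j$ telescopes:
$$\sum_{j=1}^mz_j\le(|S|-q)_+ .$$
By (1), the drop $\phi_j(\{a\})-\phi_j(a\mid S)$ is

- zero if $a\notin V_j$;
- at most $\theta/k$ if $a\in V_j\setminus V_{j+1}$, which holds for at most one $j$;
- equal to $\frac\theta k(1-\beta^{z_j})\le\frac{\theta z_j}{kd}$ if $a\in V_{j+1}$.

Summing over the rounds,
$$F(\{a\})-F(a\mid S)\le\frac{\theta\lceil T/m\rceil}k\Big(\mathbf 1\{a\notin V_{m+1}\}+\frac{(|S|-q)_+}d\Big).\tag{2}$$
The right side is at most $4\theta T/(mk)$, while $F(\{a\})\ge T/(3k)$. This proves the curvature bound.

A set of size $i<k$ misses some $a\in V_{m+1}$, and this item has $F(\{a\})=T/k$. Lemma 1.1 and (2) give
$$\mathrm{Gr}(F)\ge\sum_{i=0}^{k-1}\Big(\frac Tk-\frac{\theta\lceil T/m\rceil(i-q)_+}{kd}\Big)=T-\theta D\lceil T/m\rceil .$$

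(b) Define $\phi_j^0$ by replacing $G(x_j,y_j)$ in $\phi_j$ with $h(|S\cap V_j|)$. It depends only on $V_j$, and $\phi^0_j(S)=\phi_j(S)$ whenever $|S\cap V_{j+1}|\le q$. The first $k$ increments of $h$ are at least $\beta^{d-1}\ge1/e>1/3$. Hence every feasible $S$ satisfies
$$\phi_j^0(S)\le1-\theta\big(1-h(k)/k\big).\tag{3}$$

Consider a reference run with the same pools and the same internal randomness, in which the learner receives the values of $\phi^0_j$ during phase $j$. Its plays in that phase are determined by its randomness and $V_1,\dots,V_j$. Conditionally on these, any given $q+1$ items all belong to $V_{j+1}$ with probability at most $M^{-(q+1)}$.

By a union bound, with probability at least $1-p$ every reference play in every phase $j$ meets $V_{j+1}$ in at most $q$ items. On this event the real run equals the reference run, by induction on $t$, and (3) bounds every reward. Otherwise each reward is at most $1$. The claimed bound holds on average over the pools, and hence for some choice of them. ∎

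### A.2 Proof of Theorem 2.1

Let $\zeta=(n/k)^{1/m}\ge36/\varepsilon^2$. Take $K=k$, $\theta=1$, $q=\lfloor\varepsilon k\rfloor$ and $M=\lfloor\zeta\rfloor\ge\zeta/2$. Since $q+1>\varepsilon k$,
$$p\le T\Big(\frac{ek}{(q+1)M}\Big)^{q+1}\le T\Big(\frac6{\varepsilon\zeta}\Big)^{q+1}\le T\zeta^{-\varepsilon k/2}\le\varepsilon .$$
Here $d=k-q$, so $D\le1/2$. Lemma A.1(a) gives the claims about $\mathrm{Gr}(F)$ and $\kappa_k(F)$. Using $\beta^{d-1}\ge1/e$,
$$\frac{h(k)}k=1-\frac{d\beta^d}k\le1-\frac{d-1}{ek}=1-\frac1e+\frac{q+1}{ek}\le1-\frac1e+\varepsilon .$$
By Lemma A.1(b), the expected reward is at most $(h(k)/k+p)T\le(1-1/e+2\varepsilon)T$. ∎

### A.3 Proof of Theorem 2.2

Take
$$K=3k,\quad q=\lfloor k/2\rfloor,\quad M=\lceil4(8T)^{2/k}\rceil,\quad m=\Big\lfloor\frac{\ln(n/k)}{\ln M}\Big\rfloor,\quad\theta=\min\Big\{1,\frac{\kappa m}{12}\Big\}.$$
Since $k\ge4$, we have $M^2\le200\,T^{4/k}\le n/k$. Thus $2\le m\le\log_2n\le T$. Also $\ln M\le3(1+k^{-1}\ln T)$ and $H\le k\ln(en/k)\le2k\ln(n/k)$. Therefore
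$$m\ge\frac{\ln(n/k)}{2\ln M}\ge\frac H{12(k+\ln T)}.\tag{4}$$

Lemma A.1(a) gives $\kappa_{3k}(F)\le\kappa$. The other quantities in that lemma satisfy
$$p\le T\,2^kM^{-k/2}\le\frac18,\qquad D\ge\frac{(k/2)(k/4)}{6k^2}=\frac1{48}.$$
For $0\le i<k-q$ we have $i\le d/4$, so $1-\beta^i\ge\frac i{d+i}\ge\frac{4i}{5d}$. It follows that
$$1-\frac{h(k)}k=\frac1k\sum_{i=0}^{k-q-1}(1-\beta^i)\ge\frac45D .$$
The two parts of Lemma A.1 now give
$$\mathbb E R_{\mathrm{gr}}\ge\theta D\Big(\frac78\cdot\frac45\,T-\lceil T/2\rceil\Big)\ge\frac{\theta T}{480}.$$
Substituting (4) into the definition of $\theta$ finishes the proof. ∎

## B Proof of Theorem 3.1

All implied constants are absolute. Put $\kappa=\kappa_k(F)$ if $\ln T\ge k$, and $\kappa=\kappa_{3k}(F)$ otherwise. The hypotheses give $H\ge k\ln2$ and $H\ge\frac12\ln T$, so $H/(k+\ln T)\ge1/4$. Since the regret is at most $T$, we may assume $\kappa\le1/2$.

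### B.1 Common estimates

**Redundancy.** Let $w_t(a)=f_t(\{a\})$, $W=\sum_tw_t$ and $\rho_t(S)=w_t(S)-f_t(S)$. Write $w^b$ and $\rho^b$ for the sums over block $I_b$. By submodularity, the marginals $\rho_t(a\mid S)$ for $a\notin S$ are nonnegative and nondecreasing in $S$.

Every $k$-set $A$ has $(1-\kappa)W(A)\le F(A)\le T$. Thus
$$W(A)\le2T,\qquad\sum_{t=1}^T\rho_t(A)\le2\kappa T.\tag{5}$$
Let $A^\star$ consist of $k$ items with the largest values of $W$. Then $\mathrm{OPT}\le W(A^\star)$.

**Choosing among the arms.** Let $Z$ be the sum, over blocks, of the largest total reward that an arm's recommendations would earn in that block.

With $Q$ arms and learning rate $\sqrt{\ln Q/(\ell Q)}$, Exp3 has expected regret at most $2\sqrt{\ell Q\ln Q}$ on any fixed sequence of at most $\ell$ reward vectors in $[0,1]^Q$ (Auer et al., 2002; this form is Theorem 11.1 of Lattimore and Szepesvári, 2020).

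The recommendations and the exploration rounds do not depend on the choices of Exp3, so we may apply this bound conditionally on them. Here $J\le2T^{1/4}$ and $Q\le(JN+1)\log_2T=O(T^{3/8}\ln T)$. Exploration costs at most $\gamma T$ in expectation. Hence
$$\mathbb E\sum_tf_t(S_t)\ge\mathbb EZ-O(T^{7/8}).\tag{6}$$

**Estimation.** The vectors $\hat w_t$ are independent, with $\mathbb E\hat w_t=w_t$ and $\mathbb E\hat w_t(a)^2\le n/\gamma$. Clipping at $\ell$ cannot increase the error, because $w^b(a)\le\ell$. Since $n^3\le T^{3/8}\le\gamma^3\ell$,
$$\mathbb E\|v^b-w^b\|_1\le n\sqrt{\ell n/\gamma}\le\gamma\ell .$$
So the total error $\mathcal E=\sum_b\|v^b-w^b\|_1$ satisfies $\mathbb E\mathcal E\le2T^{7/8}$.

**The potential.** Fix $\eta\in\mathcal G$ with $x\le1/\eta\le2x$, where
$$x=\max\Big\{2k\ell,\ \frac{32\kappa T}{\max\{k,\ln T\}}\Big\}.$$
Such a rate exists, because the reciprocals of $\mathcal G$ double from $2k\ell$ to beyond $32T$. We omit the superscript $\eta$ from now on. Every $k$-set satisfies $0\le\eta v^b(A)\le1/2$. Define
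$$\Phi_b=\frac1\eta\ln\Big(\binom nk^{-1}\sum_{|A|=k}e^{\eta X_b(A)}\Big).$$
Then $\Phi_0=0$ and
$$\Phi_J\ge W(A^\star)-\mathcal E-H/\eta.\tag{7}$$

In each of the next two subsections we show that
$$\mathbb EZ\ge W(A^\star)-O\big(H/\eta+\kappa T+T^{7/8}\big).\tag{8}$$
Together with (6), this proves the theorem. Indeed, $k\ell H\le2n^2T^{3/4}\le2T^{7/8}$, so both $H/\eta$ and $\kappa T$ are $O\big(\kappa TH/(k+\ln T)+T^{7/8}\big)$.

### B.2 The menu: $\ln T\ge k$

Condition on all the $\hat w_t$. The distributions $P_0,\dots,P_J$ are then fixed, and the menu samples are independent. Let $\lambda=\frac1{16}\ln T$. For $c\le b$ put $L_{c,b}(A)=\ln\big(P_b(A)/P_c(A)\big)$, so that
$$X_b(A)-X_c(A)=\Phi_b-\Phi_c+L_{c,b}(A)/\eta.\tag{9}$$
Call a pair $(c,A)$ with $c<b$ *good for $b$* if $L_{c,b}(A)\ge\lambda$, or if $c=0$ and $L_{0,b}(A)\ge-1$.

**Lemma B.1.** For every $b\ge1$,
$$\sum_{c=0}^{b-1}P_c\big(\{A:(c,A)\text{ is good for }b\}\big)\ge e^{-\lambda}/5 .$$

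*Proof.* The sets with $L_{0,b}(A)<-1$ have $P_b$-probability at most $1/e$. For any other set $A$, let $c(A)$ be the largest $c<b$ with $L_{c,b}(A)\ge\lambda$, or $0$ if there is none. The pair $(c(A),A)$ is good for $b$.

We have $L_{b,b}=0$ and $|L_{c,b}-L_{c+1,b}|\le1/2$. Thus $L_{c(A),b}(A)\le\lambda+1$, which means $P_{c(A)}(A)\ge e^{-\lambda-1}P_b(A)$. Summing over these sets gives at least $e^{-\lambda-1}(1-1/e)\ge e^{-\lambda}/5$. ∎

The algorithm draws $N$ sets from each $P_c$ with $c<J$. By the lemma, every $b$ has a good pair $(c,A)$ among these samples, except with probability at most $J\exp(-T^{1/16}/5)=O(1/T)$.

On this event, start from $b=J$. Choose a sampled good pair $(c,A)$, assign $A$ to blocks $c+1,\dots,b$, and repeat with $b=c$ until reaching $0$. The set $A$ is on the menu in all blocks assigned to it. Its redundancy over those blocks is at most $2\kappa T$, by (5) and $\rho_t\ge0$.

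Summing (9) over the chosen segments gives
$$Z\ge\Phi_J-\mathcal E+\sum_{\text{segments}}\big(L_{c,b}(A)/\eta-2\kappa T\big).$$
Each segment with $c>0$ contributes a nonnegative term, since $\lambda/\eta\ge2\kappa T$. The one with $c=0$ contributes at least $-1/\eta-2\kappa T$. By (7),
$$Z\ge W(A^\star)-2\mathcal E-(H+1)/\eta-2\kappa T .$$
On the exceptional event, $Z\ge0\ge W(A^\star)-2T$. Taking expectations proves (8).

### B.3 The rosters: $k>\ln T$

**Lemma B.2.** For any sets $U_1,\dots,U_J$ of size at most $2k$, with $U_0=\emptyset$,
$$\sum_{b=1}^J\rho^b(U_b)\le2\kappa T+\frac{2\kappa T}k\sum_{b=1}^J|U_b\setminus U_{b-1}| .$$

*Proof.* A *stay* of an item is a maximal interval of blocks $b$ during which it belongs to $U_b$. There are $\sum_b|U_b\setminus U_{b-1}|$ stays.

By monotonicity, $\rho^b(U_b)\le\rho^b(A^\star\cup U_b)$. Expand the right side by starting from $A^\star$ and adding the items of $U_b\setminus A^\star$ in the order in which their current stays began. The terms $\rho^b(A^\star)$ total at most $2\kappa T$, by (5).

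Suppose the current stay of $a\notin A^\star$ began in block $c$. Every item added before $a$ has been present since block $c$ or earlier, so it belongs to $U_c$. The marginal of $a$ in the expansion is therefore at most $\rho^b(a\mid Y)$, where $Y=(A^\star\cup U_c)\setminus\{a\}$.

The set $Y$ is the same throughout the stay, and $|Y|<3k$. So the stay contributes at most
$$\sum_{t=1}^T\rho_t(a\mid Y)=F(\{a\})-F(a\mid Y)\le\kappa W(a)\le\frac{\kappa W(A^\star)}k\le\frac{2\kappa T}k .\qquad∎$$

Let $R_t\subseteq U_b$ be the adviser's recommendation in round $t\in I_b$, and let $p_t$ be its distribution. The adviser chooses among at most $4^k$ sets, and $0\le\eta'\hat w_t(S)\le\eta'n/\gamma\le1$. The usual exponential-weights argument, using $e^u\le1+u+u^2$ on $[0,1]$, gives for every $k$-set $S\subseteq U_b$
$$\sum_{t\in I_b}\Big(\hat w_t(S)-\sum_Rp_t(R)\hat w_t(R)\Big)\le\frac{2k}{\eta'}+\eta'\sum_{t\in I_b}\sum_Rp_t(R)\hat w_t(R)^2 .$$
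The roster is drawn before the block, and $p_t$ is determined before round $t$. Since $\hat w_t$ has at most one nonzero coordinate, $\mathbb E\hat w_t(R)^2\le kn/\gamma$. Given the past at the start of the block, the right side thus has expectation at most $3k\sqrt{\ell n/\gamma}\le3\gamma\ell$.

Choose $S$ to maximize $w^b(S)$, and use $f_t(R_t)\ge w_t(R_t)-\rho_t(U_b)$. Summing over blocks and using the bound on $\mathbb E\mathcal E$,
$$\mathbb EZ\ge\mathbb E\sum_{b=1}^J\Big(\max_{S\subseteq U_b,\,|S|=k}v^b(S)-\rho^b(U_b)\Big)-O(T^{7/8}).\tag{10}$$

Now condition on all the $\hat w_t$, and write $\mathbb E'$ for the conditional expectation. Apply Lemma C.1 with $P=P_{b-1}$ and $v=v^b$, and let $g_b$ be the quantity $g$ defined there. Part (a) gives
$$\mathbb E'\sum_b\max_{S\subseteq U_b,\,|S|=k}v^b(S)=\sum_b\big(\mathbb E_{A\sim P_{b-1}}v^b(A)+g_b\big)\ge\Phi_J+\frac12\sum_bg_b.\tag{11}$$

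The value of $\mathbb E'\sum_b\rho^b(U_b)$ depends only on the law of each roster, so we may compute it under any coupling. Part (b) gives a sequence $A_b\sim P_b$ with $\mathbb E'|A_b\setminus A_{b-1}|\le e\eta g_b$. Take two independent copies of this sequence and put $U_b=A_{b-1}\cup A'_{b-1}$. These rosters have the correct laws, and
$$\mathbb E'\sum_b|U_b\setminus U_{b-1}|\le2k+2e\eta\sum_bg_b .$$
Lemma B.2 and the bound $1/\eta\ge32\kappa T/k$ yield
$$\mathbb E'\sum_b\rho^b(U_b)\le6\kappa T+\frac{4e\kappa T\eta}k\sum_bg_b\le6\kappa T+\frac12\sum_bg_b.\tag{12}$$
The terms $\sum_bg_b$ cancel when (12) is subtracted from (11). Together with (10) and (7), this proves (8) and completes the proof of Theorem 3.1. ∎

## C Auxiliary Lemma

**Lemma C.1.** Let $P$ be a distribution on $k$-sets with $P(A)\propto\prod_{a\in A}u_a$, where all $u_a>0$. Let $v\in\mathbb R^n$ and $\eta>0$ satisfy $0\le\eta v(A)\le1/2$ for every $k$-set $A$. For $\tau\in[0,1]$ let $P^{(\tau)}(A)\propto P(A)e^{\tau\eta v(A)}$. Define
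$$\Gamma(A,A')=\max_{S\subseteq A\cup A',\,|S|=k}v(S)-v(A),\qquad g=\mathbb E\,\Gamma(A,A'),$$
where $A$ and $A'$ are independent with law $P$. Then:

(a) $\eta^{-1}\ln\mathbb E e^{\eta v(A)}\le\mathbb Ev(A)+g/2$.

(b) There is a coupling of $A_0\sim P$ and $A_1\sim P^{(1)}$ with $\mathbb E|A_1\setminus A_0|\le e\eta g$.

*Proof.* (a) The inequality $e^u\le1+u+u^2$ for $|u|\le1$ bounds the left side by $\mathbb Ev(A)+\eta\operatorname{Var}v(A)$. Since $(v(A')-v(A))_+\le\min\{\Gamma(A,A'),1/(2\eta)\}$,
$$\operatorname{Var}v(A)=\mathbb E\big[(v(A')-v(A))_+^2\big]\le\frac g{2\eta}.$$

(b) For $a\in A$ and $a'\notin A$, put $\tilde A=A-a+a'$ and
$$c_\tau(A,\tilde A)=\sum_{A':\ a'\in A',\ a\notin A'}\frac{P^{(\tau)}(A)\,P^{(\tau)}(A')}{|A'\setminus A|}.$$
Exchanging $a$ and $a'$ between $A$ and $A'$ preserves their intersection. By the product form, it also preserves the product of their probabilities. Hence $c_\tau(A,\tilde A)=c_\tau(\tilde A,A)$.

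Run a continuous-time Markov chain on $\tau\in[0,1]$, started from $P$, that jumps from $A$ to $\tilde A$ at rate
$$\eta\,(v(a')-v(a))_+\;\frac{c_\tau(A,\tilde A)}{P^{(\tau)}(A)} .$$
Under $P^{(\tau)}$, the net probability flow into $A$ is
$$\eta\sum_{a\in A,\ a'\notin A}c_\tau(A,\tilde A)\big(v(a)-v(a')\big)=\eta P^{(\tau)}(A)\sum_{A'}P^{(\tau)}(A')\big(v(A)-v(A')\big)=\frac{d}{d\tau}P^{(\tau)}(A).$$
So $P^{(\tau)}$ solves the forward equation, and it is the law of the chain at time $\tau$.

The expected jump rate at time $\tau$ is
$$\eta\ \mathbb E\Big[\frac1{|A'\setminus A|}\sum_{a\in A\setminus A'}\ \sum_{a'\in A'\setminus A}(v(a')-v(a))_+\Big],$$
where $A,A'$ are independent with law $P^{(\tau)}$, and the bracket is zero when $A=A'$.

Match $A\setminus A'$ with $A'\setminus A$ uniformly at random and make every improving exchange. The bracket is the expected increase in $v(A)$ under this procedure. The result is a $k$-subset of $A\cup A'$, so the bracket is at most $\Gamma(A,A')$.

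Since $\Gamma\ge0$ and $P^{(\tau)}\le e^{1/2}P$, the expected jump rate is at most $e\eta g$. Each jump inserts one item, so the endpoints of the chain give the required coupling. ∎
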